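# The Price of Resets in Asynchronous Categorical Distributional Temporal-Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what episodic resets cost tabular temporal-difference learning, for categorical TD (CTD) in the Cramér distance, multivariate signed-categorical TD (MTD) in the maximum mean discrepancy, and scalar TD. Let $H$ be the horizon, $D$ the diameter of the set of return laws, and $\underline\nu$ the minimum state occupancy. With episodes of length $H$, the minimax sample complexity is $\tilde\Theta(\underline\nu^{-1}HD^2\varepsilon^{-2})$, whether the reset law is fixed or chosen adaptively. With a fixed reset law, we show that constant-step TD has sample complexity $\tilde\Theta(\underline\nu^{-1}[HD^2\varepsilon^{-2}+H^2D\varepsilon^{-1}])$. The second term improves the known bound by a factor $H$. It cannot be removed by deterministic decreasing step sizes, by state-dependent constant step sizes, or by averaging, and it is already present with episodes of length three. Applying the updates at the end of each episode removes the bias behind this term. With adaptive resets the leading term itself changes, and the complexity is $\tilde\Theta(\underline\nu^{-1}H^2D^2\varepsilon^{-2})$. For discounted scalar TD this is the $(1-\gamma)^{-4}\varepsilon^{-2}$ rate of Q-learning, although the recursion is linear.

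## 1 Introduction

Categorical TD methods estimate a return distribution on a finite set of atoms, updating one state per transition (Bellemare et al., 2017; Rowland et al., 2018; Wiltzer et al., 2024). Kaya and Hashemi (2026) proved that CTD and MTD have the same minimax leading term under i.i.d., Markovian, and episodic sampling. In their episodic model, the process is reset after a fixed number of steps and the last update bootstraps from the true successor. This is the standard treatment of time limits (Pardo et al., 2018), and it keeps every sampled target conditionally unbiased. Resets then appear to be helpful, because they make the episodes independent. The episodic bound does carry large lower-order terms, which that work leaves unmatched, but these could be a product of the proof.

We ask whether a reset has an intrinsic cost for TD. It does, for two reasons. First, a time limit is a clock that the state does not show. Whether a state is updated before time runs out can depend on the noise just written into its successor. With step size $\alpha$, this creates a bias of order $\alpha HD$. Second, if start states are chosen from past data, as in restart heuristics (Tavakoli et al., 2018), the selection can act on the last $1/\alpha$ updates of the successor. The bias then grows to order $\sqrt{\alpha H}\,D$. Neither effect changes the minimax rate.

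For the upper bounds, we charge the noise to the random propagation weights of the recursion itself, and we control the accumulated variance by a self-bounding form of the total-variance identity. With fixed resets, we obtain a martingale by reading the episodes backward and the transitions inside each episode forward. For the lower bounds, we construct tables that lie below the true values and that the mean iterate cannot cross.

**Related work.** The closest result is the episodic bound of Kaya and Hashemi (2026) for categorical versions of fixed-horizon TD (De Asis et al., 2020). Along an unbroken trajectory, Peng (2026) obtains the statistical term $H^3\varepsilon^{-2}$ for scalar TD. Our scalar propagation weights follow these two papers, and reverse martingale decompositions appear earlier in Tarrès and Yao (2014). An order-$\alpha$ bias under Markovian noise is known (Huo et al., 2022; Allmeier and Gast, 2024). Here we identify its worst-case dependence on the horizon under resets. End-of-episode updates go back to Sutton (1988), and they converge to the same limit as online updates when step sizes vanish (Jaakkola et al., 1994).

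For adaptively chosen states, Tsitsiklis (1994) proves convergence, and Qu and Wierman (2020) prove a rate of order $H^5\varepsilon^{-2}$. For Q-learning, the maximum over actions causes an $H^4\varepsilon^{-2}$ lower bound (Li et al., 2024) and a bias of order $\sqrt\alpha$ (Zhang and Xie, 2026). Our hard instances have a single action. The variance argument builds on Azar et al. (2013) and closes the variance-of-variance recursion of Lattimore and Hutter (2012) in one step.

**Contributions.**

1. Under fixed resets, we reduce the episodic term in the error bound from $\alpha H^2D$ to $\alpha HD$, up to logarithms. End-of-episode updates eliminate it.
2. We prove that the term $\alpha HD$ is attained. In the episodic model of Kaya and Hashemi, constant-step TD is therefore minimax optimal up to logarithms for $\varepsilon\lesssim D/H$, and it loses a factor $H\varepsilon/D$ above that accuracy.
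3. Under adaptive resets, we prove matching upper and lower bounds that exceed the minimax rate by a factor $H$ at every nontrivial accuracy.

## 2 Episodic categorical policy evaluation

Fix a finite MDP with state space $\mathcal X$, rewards $R(s,a)\in[0,1]^q$, and a policy $\pi$ with state transition matrix $P^\pi$. Let $H\ge2$ be an integer. We treat two settings together.

- In the *fixed-horizon* setting, $\gamma=1$ and the layers are $h\in\{1,\dots,H\}$. Layer $0$ is held at $\delta_0$.
- In the *discounted* setting, $\gamma=1-1/H$ and there is one layer $h=\infty$, with $\infty-1=\infty$.

A *block* is a pair $(h,s)$. The target $\eta^\pi(h,s)$ is the law of $\sum_{t<h}\gamma^tR_t$ from state $s$. It is supported on $[0,\bar h]^q$, where $\bar h:=\sum_{t<h}\gamma^t\le H$.

The transitions $(S_k,A_k,R_k,S'_k)$ arrive in episodes of length $M$, and their total number $T$ is a multiple of $M$. Inside an episode, $S_{k+1}=S'_k$. The last successor of an episode is recorded, and then a new start state is drawn. Under *fixed resets*, each start state is drawn from the same law, independently of the past. Under *adaptive resets*, this law may depend on the earlier episodes. In both cases we assume that, for all $s$ and $i$,

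$$
\mathbb E[\text{number of transitions from }s\text{ in episode }i\mid\text{earlier episodes}]\ge M\underline\nu .\tag{1}
$$

The episodic model of Kaya and Hashemi is the fixed-horizon setting with fixed resets and $M=H$.

### 2.1 CTD and MTD

Let $d_\kappa$ be a continuous, shift-invariant, $c$-homogeneous semimetric of strong negative type, with $c\in(0,2)$. On compactly supported signed measures of mass zero,

$$
\|\sigma\|^2:=-\tfrac12\iint d_\kappa\,\mathrm d\sigma\,\mathrm d\sigma
$$

defines a Hilbert norm, and $\|\mu-\mu'\|$ is the maximum mean discrepancy. The pushforward by $f_{r,\gamma}(z):=r+\gamma z$ scales this norm by $\beta:=\gamma^{c/2}$. Any two probability laws on $[0,H]^q$ are within distance

$$
D:=\sqrt{\bar\kappa}\,H^{c/2},\qquad \bar\kappa:=\sup_{x,y\in[0,1]^q}d_\kappa(x,y).
$$

Each block has a finite set of atoms, and MTD uses the orthogonal projection $\Pi_{h,s}$ onto the mass-one signed laws on them. CTD is the case $q=1$, $d_\kappa(x,y)=|x-y|$, with extreme atoms $0$ and $\bar h$. The norm is then the Cramér distance, $\Pi_{h,s}$ is linear interpolation, and $D=\sqrt H$. Scalar TD is included by taking $d_\kappa(x,y)=|x-y|^2$ and no projection. The resulting seminorm is the difference of means, with $c=2$ and $D=H$.

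Define the TD increment

$$
\Delta_k(\eta)(h,s):=\mathbb 1\{s=S_k\}\bigl[\Pi_{h,s}(f_{R_k,\gamma})_\#\eta(h-1,S'_k)-\eta(h,s)\bigr].
$$

The *online* recursion, which is the one studied by Kaya and Hashemi, and the *deferred* recursion are

$$
\eta_{k+1}=\eta_k+\alpha\Delta_k(\eta_k),\qquad 
\eta_{(i+1)M}=\eta_{iM}+\alpha\sum_{k=iM}^{(i+1)M-1}\Delta_k(\eta_{iM}).\tag{2}
$$

Both start from $\eta_0=\Pi\tilde\eta_0$, where each $\tilde\eta_0(h,s)$ is a probability law on $[0,\bar h]^q$. The error is $e(\eta):=\max_{h,s}\|\eta(h,s)-\eta^\pi(h,s)\|$.

Let $h_\Theta$ be the largest $d_\kappa$-distance from a point of $[0,\bar h]^q$ to its nearest atom, over all blocks. The *grid error* $\varepsilon_\Theta$ is $\sqrt{Hh_\Theta}$ in the fixed-horizon setting, $\sqrt{h_\Theta/(1-\gamma^c)}$ in the discounted setting, and $0$ for scalar TD. The grid conditions of Kaya and Hashemi imply $\varepsilon_\Theta\le\varepsilon/2$. Constants $C$ depend only on $c$, constants $c_0>0$ depend only on $d_\kappa$, and both may change from line to line.

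### 2.2 Finite-iteration guarantees

**Theorem 2.1 (Episodic CTD and MTD).** *Let $\delta\in(0,1)$, $\ell:=\log(8H|\mathcal X|T/\delta)$, $\alpha\le1/(2M)$, and $T\ge CH\ell^2/(\alpha\underline\nu)$. With probability at least $1-\delta$,*

$$
e(\eta_T)\le\varepsilon_\Theta+CD\cdot
\begin{cases}
\sqrt{\alpha\ell}+\alpha\ell\sqrt{H(H+M)}&\text{online updates, fixed resets},\\
\sqrt{\alpha\ell}&\text{deferred updates, fixed resets},\\
\sqrt{\alpha\ell H}&\text{online updates, adaptive resets}.
\end{cases}
$$

*Proof sketch.* With fixed resets, we move each noise term to the end of its episode. The moved terms form a martingale in a suitable order, and they contribute $D\sqrt{\alpha\ell}$. Moving them costs nothing for deferred updates. For online updates, the cost is bounded by the within-episode noise summed over $H$ bootstrapping steps. With adaptive resets the episodes are dependent, and we instead sum the noise of the last $1/\alpha$ updates over these steps. The full proof is in Appendix B. ∎

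**Corollary 2.2 (Sample complexity).** *Let $M\le H$, $\varepsilon\in(0,D]$, and $\varepsilon_\Theta\le\varepsilon/2$. In the three cases of Theorem 2.1, a constant step size gives $e(\eta_T)\le\varepsilon$ with probability at least $1-\delta$, and $\mathbb E\,e(\eta_T)\le\varepsilon$, after*

$$
\tilde O\Bigl(\frac1{\underline\nu}\Bigl[\frac{HD^2}{\varepsilon^2}+\frac{H^2D}{\varepsilon}\Bigr]\Bigr),\qquad
\tilde O\Bigl(\frac1{\underline\nu}\Bigl[\frac{HD^2}{\varepsilon^2}+HM\Bigr]\Bigr),\qquad
\tilde O\Bigl(\frac{H^2D^2}{\underline\nu\,\varepsilon^2}\Bigr)
$$

*transitions, respectively. Here $\tilde O$ hides constants $C$ and logarithms of $H$, $1/\underline\nu$, $D/\varepsilon$, and $1/\delta$.*

**Interpretation.** For $M=H$, Kaya and Hashemi (2026, Theorem 3.1) require $\alpha\lesssim H^{-2}$ and obtain the error term $\alpha H^2D$. Their sample complexity therefore has $H^3D/\varepsilon$ where ours has $H^2D/\varepsilon$. Deferred CTD needs only $\tilde O(\underline\nu^{-1}H^2\varepsilon^{-2})$ transitions throughout their range $\varepsilon\in(0,1]$.

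The proof of the adaptive case never uses $S_{k+1}=S'_k$, so it covers every history-dependent choice of states that satisfies (1). Qu and Wierman (2020) assume that each state has probability at least $\sigma$ given the history $\tau$ steps earlier. This implies (1) with $M=2\tau$ and $\underline\nu=\sigma/2$. For scalar policy evaluation, Theorem 2.1 then improves their leading term $\tau\sigma^{-2}H^5\varepsilon^{-2}$ to $\sigma^{-1}(H^4\varepsilon^{-2}+H\tau)$.

The following benchmark shows that adaptive resets do not make the estimation problem harder. It uses the known device of assembling paths from stored transitions (Fonteneau et al., 2010; Mandel et al., 2016).

**Proposition 2.3 (Stored transitions).** *For $M\le H$ and $\varepsilon\in(0,D]$, there is an estimator with $\mathbb E\,e\le\varepsilon$ after $\tilde O(\underline\nu^{-1}HD^2\varepsilon^{-2})$ transitions, under fixed or adaptive resets.*

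## 3 Lower bounds

We now show that the extra terms for online TD are necessary. An *instance* consists of an MDP, a policy, and a reset rule satisfying (1).

**Theorem 3.1 (Lower bounds for online TD).** *Let $H\ge64$ and $n:=\underline\nu T$, in either setting. Run the online recursion from $\tilde\eta_0\equiv\delta_0$, and let $\bar\eta$ be any deterministic convex combination of $\eta_0,\eta_M,\dots,\eta_T$.*

1. *Let $M\ge3$ and $\underline\nu\le1/(8HM)$. There is an instance with fixed resets and $M+3$ states on which every deterministic sequence of step sizes $\alpha_k\in[0,1]$ that is nonincreasing within each episode gives*
$$
\mathbb E\,e(\bar\eta)\ge c_0D\min\{1,H^2/n\}-\varepsilon_\Theta.\tag{3}
$$
2. *Let $M=H$ and $\underline\nu\le1/(370H)$. There is an instance with fixed resets and $H+2$ states on which (3) holds for every choice of constant state-dependent step sizes $\alpha_s\in(0,1]$.*
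3. *Let $M\ge1$ and $\underline\nu\le1/(300M)$. There are an MDP with $2M+1$ states and two reset laws such that, for every constant $\alpha\in(0,1]$, some adaptive rule that switches between the two laws satisfies (1) and gives*
$$
\mathbb E\,e(\bar\eta)\ge c_0D\min\{1,H/\sqrt n\}-\varepsilon_\Theta.\tag{4}
$$

*For a common constant step size and every $T$, the minimum may be replaced by $\min\{1,\alpha H\}$ in part 2 and by $\min\{1,\sqrt{\alpha H}\}$ in part 3.*

*Proof sketch.* In part 1, a state $u$ leads to $x$, and $x$ returns to $u$ either by a safe route or, with probability $p$ of order $1/H$, by a risky shortcut. Episodes reach $x$ so late that only the shortcut arrives at $u$ in time. Thus $u$ is updated only just after a shortcut sample has been written into $x$. The mean recursion then treats the shortcut as if it had probability $p+\alpha(1-p)$.

In part 2, $u$ is updated only in episodes that have survived their earlier visits to $x$. In part 3, the reset rule doubles the frequency of $u$ when recent transitions from $x$ show fewer exits than expected. In all three parts, leaving the initial table requires step sizes of order at least $H/n$, which turns the bias into (3) and (4). The full proof is in Appendix C. ∎

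Define the *sample complexity of online TD* as the least $T$ for which some constant step size gives $\mathbb E\,e(\eta_T)\le\varepsilon$ on every instance, starting from $\tilde\eta_0\equiv\delta_0$ with $\varepsilon_\Theta\le\varepsilon/2$.

**Corollary 3.2 (The price of resets).** *Consider the fixed-horizon setting with $M=H\ge64$, $\underline\nu\le1/(370H)$, and $\varepsilon\le c_0D$. Up to constants depending on $d_\kappa$, the sample complexity of online TD is*

$$
\tilde\Theta\Bigl(\frac1{\underline\nu}\Bigl[\frac{HD^2}{\varepsilon^2}+\frac{H^2D}{\varepsilon}\Bigr]\Bigr)\ \text{ under fixed resets},\qquad
\tilde\Theta\Bigl(\frac{H^2D^2}{\underline\nu\,\varepsilon^2}\Bigr)\ \text{ under adaptive resets}.
$$

*The minimax sample complexity is $\tilde\Theta(\underline\nu^{-1}HD^2\varepsilon^{-2})$ in both cases.*

*Proof.* Theorem 4.1 of Kaya and Hashemi (2026) applies to fixed resets with $M=H$, $\underline\nu\le1/8$, and $\varepsilon\le c_0D$. It shows that if $T<c_0HD^2/(\underline\nu\varepsilon^2)$, then every estimator has error above $8\varepsilon$ with probability above $1/8$ on some instance. Combine this with Corollary 2.2, Proposition 2.3, and parts 2 and 3 of Theorem 3.1. ∎

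The adaptive rate for TD does not use the cited minimax bound, so it is tight in both settings and for every $1\le M\le H$. In particular, constant-step discounted scalar TD needs order $\underline\nu^{-1}(1-\gamma)^{-4}\varepsilon^{-2}$ adaptive queries on a chain with three states.

**Table 1.** Transitions multiplied by $\underline\nu$, up to logarithms, in the fixed-horizon setting with $M=H$. The last entry of the first row follows from the $1$-Wasserstein bound of that work.

| Work | Method and resets | Cramér error | Error of the mean |
|---|---|---|---|
| Kaya and Hashemi (2026) | online, fixed | $H^2\varepsilon^{-2}+H^{7/2}\varepsilon^{-1}+H^3$ | $H^3\varepsilon^{-2}+H^4\varepsilon^{-1}$ |
| This work, tight | online, fixed | $H^2\varepsilon^{-2}+H^{5/2}\varepsilon^{-1}$ | $H^3\varepsilon^{-2}+H^3\varepsilon^{-1}$ |
| This work | deferred, fixed | $H^2\varepsilon^{-2}+H^2$ | $H^3\varepsilon^{-2}+H^2$ |
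| This work, tight | online, adaptive | $H^3\varepsilon^{-2}$ | $H^4\varepsilon^{-2}$ |
| Minimax rate | any estimator, either | $H^2\varepsilon^{-2}$ | $H^3\varepsilon^{-2}$ |

## 4 Conclusion

Conditionally unbiased targets and uniform coverage do not make TD statistically optimal. A time limit costs online TD up to a factor $H$ at coarse accuracy, and adaptive resets cost a factor $H$ at every accuracy. Our lower bounds do not cover data-dependent step sizes, and the hard instances use order $M$ states. We have not determined the sharp rate for much smaller state spaces, or for fixed resets with $M\gg H$.

## References

- Allmeier, S. and Gast, N. (2024). Computing the bias of constant-step stochastic approximation with Markovian noise. arXiv:2405.14285.
- Azar, M. G., Munos, R., and Kappen, H. J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91.
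- Bellemare, M. G., Dabney, W., and Munos, R. (2017). A distributional perspective on reinforcement learning. *ICML*.
- De Asis, K., Chan, A., Pitis, S., Sutton, R. S., and Graves, D. (2020). Fixed-horizon temporal difference methods for stable reinforcement learning. *AAAI*.
- Fonteneau, R., Murphy, S., Wehenkel, L., and Ernst, D. (2010). Model-free Monte Carlo-like policy evaluation. *AISTATS*.
- Huo, D., Chen, Y., and Xie, Q. (2022). Bias and extrapolation in Markovian linear stochastic approximation with constant stepsizes. arXiv:2210.00953.
- Jaakkola, T., Jordan, M. I., and Singh, S. P. (1994). On the convergence of stochastic iterative dynamic programming algorithms. *Neural Computation*, 6.
- Kaya, E. C. and Hashemi, A. (2026). A sharp finite-iteration theory for asynchronous categorical distributional temporal-difference learning. arXiv:2605.06866.
- Lattimore, T. and Hutter, M. (2012). PAC bounds for discounted MDPs. *ALT*.
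- Li, G., Cai, C., Chen, Y., Wei, Y., and Chi, Y. (2024). Is Q-learning minimax optimal? A tight sample complexity analysis. *Operations Research*, 72.
- Mandel, T., Liu, Y.-E., Brunskill, E., and Popović, Z. (2016). Offline evaluation of online reinforcement learning algorithms. *AAAI*.
- Pardo, F., Tavakoli, A., Levdik, V., and Kormushev, P. (2018). Time limits in reinforcement learning. *ICML*.
- Peng, Y. (2026). Near-minimax-optimal rates for asynchronous TD learning with Markovian data. arXiv:2609.38880.
- Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22.
- Qu, G. and Wierman, A. (2020). Finite-time analysis of asynchronous stochastic approximation and Q-learning. *COLT*.
- Rowland, M., Bellemare, M. G., Dabney, W., Munos, R., and Teh, Y. W. (2018). An analysis of categorical distributional reinforcement learning. *AISTATS*.
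- Sutton, R. S. (1988). Learning to predict by the methods of temporal differences. *Machine Learning*, 3.
- Tarrès, P. and Yao, Y. (2014). Online learning as stochastic approximation of regularization paths: optimality and almost-sure convergence. *IEEE Transactions on Information Theory*, 60.
- Tavakoli, A., Levdik, V., Islam, R., Smith, C. M., and Kormushev, P. (2018). Exploring restart distributions. arXiv:1811.11298.
- Tsitsiklis, J. N. (1994). Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 16.
- Wiltzer, H., Farebrother, J., Gretton, A., and Rowland, M. (2024). Foundations of multivariate distributional reinforcement learning. *NeurIPS*.
- Zhang, Y. and Xie, Q. (2026). Steady-state convergence of stochastic approximation. arXiv:2609.14922.

## Appendix A. Common finite-iteration ingredients

Tables of numbers or of errors vanish on layers $h\le0$. Write $(\mathcal Ng)(h,s):=\sum_{s'}P^\pi(s,s')g(h-1,s')$. For a column $b=(b(h))_h$, let $P_sb$ be the table that equals $b$ at state $s$ and zero elsewhere. For a table $g$, write $P_sg:=P_sg(\cdot,s)$.

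We use Freedman's inequality in Hilbert space (Pinelis, 1994, Theorem 3.4, in the form of Kaya and Hashemi, 2026, Lemma E.3). If martingale differences $d_k$ satisfy $\|d_k\|\le B$ and have total conditional second moment $\Sigma$, then, for $v>0$ and $\ell\ge1$,

$$
\Pr\Bigl(\Bigl\|\sum_kd_k\Bigr\|>C(\sqrt{v\ell}+B\ell),\ \Sigma\le v\Bigr)\le2e^{-\ell}.\tag{5}
$$

### A.1 Removing the projection

Let $\tilde\eta_k$ follow (2) from $\tilde\eta_0$ on the same data, without projections. Its blocks are probability laws on $[0,\bar h]^q$, so $e(\tilde\eta_k)\le D$.

**Lemma A.1 (Projection error).** *For online updates with arbitrary step sizes in $[0,1]$, and for deferred updates with $\alpha M\le1$, every block satisfies $\|\eta_k(h,s)-\tilde\eta_k(h,s)\|\le\varepsilon_\Theta$.*

*Proof.* Let $a_h^2:=h_\Theta\sum_{t<h}\beta^{2t}\le\varepsilon_\Theta^2$. We prove by induction that
$$\|\eta_k(h,s)-\Pi_{h,s}\tilde\eta_k(h,s)\|\le\beta a_{h-1}.$$
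This holds at $k=0$. Moving each point to its nearest atom shows that $\|\mu-\Pi_{h,s}\mu\|^2\le h_\Theta$ for every probability law $\mu$ on $[0,\bar h]^q$. By Pythagoras' theorem, the induction hypothesis therefore gives $\|\eta_k(h,s)-\tilde\eta_k(h,s)\|\le a_h$.

The projection is affine and nonexpansive. After an update, $\eta(h,s)-\Pi_{h,s}\tilde\eta(h,s)$ is thus a convex combination of its old value and of differences of projected targets, each of norm at most $\beta a_{h-1}$. ∎

### A.2 A self-bounding total variance

The noise $\xi_k(h):=(f_{R_k,\gamma})_\#\eta^\pi(h-1,S'_k)-\eta^\pi(h,S_k)$ has norm at most $D$, and it has mean zero given $S_k$ and the past. Let $\sigma^2(h,s)$ be its second moment given $S_k=s$. With $G\sim\eta^\pi(h,s)$, set
$$\mathrm{TV}(h,s):=\mathbb E\|\delta_G-\eta^\pi(h,s)\|^2\in[0,D^2].$$
Conditioning on the first transition gives $\mathrm{TV}=\sigma^2+\beta^2\mathcal N\,\mathrm{TV}$. Define

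$$
\chi(t):=2t-\frac{t^2}{2D^2},\qquad \psi:=\chi(\mathrm{TV})+4D^2\,\mathbb 1\{\gamma<1\},\qquad w:=\psi-\beta\mathcal N\psi .
$$

We append one real coordinate to the noise:

$$
\bar\xi_k(h):=\Bigl(\xi_k(h),\ \frac\beta D\bigl[\psi(h-1,S'_k)-(\mathcal N\psi)(h,S_k)\bigr]\Bigr).
$$

**Lemma A.2 (Self-bounding variance).** *We have $0\le w\le\psi\le6D^2$. The noise $\bar\xi_k(h)$ is conditionally centered, has norm at most $2D$, and has conditional second moment at most $8w(h,S_k)$.*

*Proof.* On $[0,D^2]$ we have $1\le\chi'\le2$ and $0\le\chi\le\frac32D^2$. Let $\varsigma^2(h,s)$ be the variance of $\mathrm{TV}(h-1,S')$ given $S=s$. Since $\chi$ is quadratic,
$$\chi(\mathcal N\,\mathrm{TV})=\mathcal N\chi(\mathrm{TV})+\frac{\varsigma^2}{2D^2}.$$
The bounds on $\chi'$ give

$$
\chi(\mathrm{TV})\ge\sigma^2+\chi(\beta^2\mathcal N\,\mathrm{TV})\ge\sigma^2+\chi(\mathcal N\,\mathrm{TV})-4(1-\beta)D^2 .
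$$

Hence $w\ge\sigma^2+\varsigma^2/(2D^2)$. The appended coordinate is bounded by $3D/2$. Its variance is at most $4\varsigma^2/D^2$ because $\chi$ is $2$-Lipschitz. The claims follow. ∎

### A.3 Propagation

Let $L_k$ act on the enlarged Hilbert space by $(f_{R_k,\gamma})_\#$ in the first coordinate and by multiplication by $\beta$ in the second, so that $\|L_k\|\le\beta$. Let $\hat A_k$ replace each $Y(h,S_k)$ by
$$(1-\alpha)Y(h,S_k)+\alpha L_kY(h-1,S'_k)$$
and leave the other states unchanged. Let $\hat B_k$ be the same map on real tables, with $\beta$ in place of $L_k$. It is nonnegative, with row sums at most one. Define

$$
\Xi_{k+1}:=\hat A_k\Xi_k+\alpha P_{S_k}\bar\xi_k,\quad\Xi_0:=0,\qquad
J_{k+1}[g]:=\hat B_kJ_k[g]+\alpha P_{S_k}g,\quad J_0[g]:=g .
$$

Fix a block $j$. Let $\Phi_t:=\hat A_{T-1}\cdots\hat A_t$, let $p_t^{\mathsf T}$ be row $j$ of $\hat B_{T-1}\cdots\hat B_t$, and let $\varrho:=\|\Xi_T(j)\|/D$. The triangle inequality and unrolling give

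$$
\|(\Phi_tY)(j)\|\le\sum_{j'}p_t(j')\|Y(j')\|,\qquad
J_T[g](j)=p_0^{\mathsf T}g+\alpha\sum_{k<T}p_{k+1}^{\mathsf T}P_{S_k}g .\tag{6}
$$

**Lemma A.3 (Propagation).** *For online updates, the following hold along every sample path.*

1. $\|\tilde\eta_T(j)-\eta^\pi(j)\|\le D(p_0^{\mathsf T}\mathbf 1+\varrho)$ *and* $J_T[w](j)\le D^2(6+\varrho)$.
2. $J_T[\mathbf 1](j)\le CH$ *and* $J_T[\sqrt w](j)\le CD\sqrt{H(1+\varrho)}$.
3. *Let $\zeta\ge0$ be a table, $Y_0=0$, and $Y_{k+1}=\hat A_kY_k+\alpha P_{S_k}b_k$, where $\|b_k(h)\|\le\zeta(h,S_k)+\beta\zeta(h-1,S'_k)$. Then $\|Y_k\|\le2J_k[\zeta]-\zeta$ at every block.*

*Proof.* The error $\tilde\eta_k-\eta^\pi$ follows the recursion of the first coordinate of $\Xi_k$, from an initial table bounded by $D$. The table $J_k[w]-\psi$ follows the recursion of the second coordinate of $D\Xi_k$, from $w-\psi\le0$. This proves the first statement.

For the second statement, induction gives $J_k[\mathbf 1](h,s)\le\sum_{t<h}\beta^t\le2H/c$. The functional $g\mapsto J_T[g](j)$ is linear and positive, so the Cauchy–Schwarz inequality gives the bound for $\sqrt w$.

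The third statement holds at $k=0$. If it holds at $k$, the two terms containing $\zeta(h-1,S'_k)$ cancel, and

$$
\|Y_{k+1}(h,S_k)\|\le2(\hat B_kJ_k[\zeta])(h,S_k)+(2\alpha-1)\zeta(h,S_k)=(2J_{k+1}[\zeta]-\zeta)(h,S_k).
$$

Neither side changes at the other states. ∎

For deferred updates, we define the same objects at episode ends. Each episode acts through $I+\sum_k(\hat A_k-I)$ and $I+\sum_k(\hat B_k-I)$, and its source terms are summed. The second map is nonnegative because $\alpha M\le1$. Write $k^+$ for the first multiple of $M$ larger than $k$. Then (6) holds with $p_{k^+}$ in place of $p_{k+1}$, and Lemma A.3(1) holds with the same proof.

**Lemma A.4 (Forgetting the initial error).** *Under the conditions of Theorem 2.1, with probability at least $1-T|\mathcal X|e^{-\ell}$, we have $p_0^{\mathsf T}\mathbf 1\le\alpha$ for every $j$.*

*Proof.* Let $N_i\in[0,M]$ be the number of visits to a given state in episode $i$. By (1) and convexity, $\mathbb E[e^{-N_i/M}\mid\text{earlier episodes}]\le e^{-\underline\nu/2}$. Over any $K$ consecutive episodes, Markov's inequality gives

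$$
\Pr\Bigl(\sum_iN_i<t\Bigr)\le\exp(t/M-K\underline\nu/2).\tag{7}
$$

Divide the episodes into stages of $K:=\lceil4\ell/(\alpha M\underline\nu)\rceil$ episodes. By (7), with the stated probability, every state is visited at least $1/\alpha$ times in every complete stage.

Consider the table obtained by propagating $\mathbf 1$ through the scalar maps. In the fixed-horizon setting, multiply layer $h$ by $e^{-h/H}$, which replaces $\beta=1$ by $\hat\beta:=e^{-1/H}$. In the discounted setting, let $\hat\beta:=\beta$. In both cases $1-\hat\beta\ge1/(CH)$, and the maximum of the table never increases.

If the maximum is $m$ at the start of a stage, then $N$ visits to a state multiply its excess over $\hat\beta m$ by at most $e^{-\alpha N}$, under either recursion. Each stage therefore multiplies the maximum by at most $1-(1-\hat\beta)/2$. The condition on $T$ provides at least $2\ell/(1-\hat\beta)$ complete stages. Undoing the rescaling gives $p_0^{\mathsf T}\mathbf 1\le e^{1-\ell}\le1/T\le\alpha$. ∎

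## Appendix B. Analysis of the episodic recursions

**Proof of Theorem 2.1.** In each case we prove, simultaneously for all blocks $j$, an inequality

$$
\varrho\le r\sqrt{1+\varrho}\tag{8}
$$

with a deterministic $r$. If $r\le1$, then (8) gives $\varrho\le2r$, and Lemmas A.1, A.3(1), and A.4 give $e(\eta_T)\le\varepsilon_\Theta+D(\alpha+2r)$. If $r>1$, the same bound follows from $e(\tilde\eta_T)\le D$. For this last reason, we may also assume $\alpha\ell\le1$, and $\alpha\ell H\le1$ in the adaptive case.

*Online updates, fixed resets.* Let $Z_k$ be the sum of $\alpha P_{S_t}\bar\xi_t$ over the times $t<k$ in the episode containing $k$. The identity $\Phi_{t+1}-\Phi_{t^+}=\sum_{t<k<t^+}\Phi_{k+1}(\hat A_k-I)$ gives

$$
\Xi_T=\underbrace{\alpha\sum_{k<T}\Phi_{k^+}P_{S_k}\bar\xi_k}_{\Gamma}
+\underbrace{\sum_{k<T}\Phi_{k+1}(\hat A_k-I)Z_k}_{Y_T}.
$$

We first bound $\Gamma$. Reveal the episodes from last to first. Inside each episode, reveal the transitions in their original order, with $S_k$ revealed before $(A_k,S'_k)$. The map $\Phi_{k^+}$ depends only on later episodes, and these are independent of the current one. The summands of $\Gamma(j)$ are therefore martingale differences in this order, with norm at most $2\alpha D$.

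Since $\hat B_t\ge(1-\alpha)I$ entrywise, we have $p_{k+1}\ge(1-\alpha)^Mp_{k^+}\ge p_{k^+}/2$. By (6), the Cauchy–Schwarz inequality, and Lemma A.2, the total conditional second moment satisfies

$$
\Sigma\le8\alpha^2\sum_{k<T}p_{k^+}^{\mathsf T}P_{S_k}w\le16\alpha J_T[w](j).
$$

The middle expression is also at most $48\alpha D^2T$. Apply (5) at each level $v=48\alpha D^2i$ with $1\le i\le T$, and use the smallest level that is at least $\Sigma$. By Lemma A.3(1), outside an event of probability $2Te^{-\ell}$,

$$
\|\Gamma(j)\|\le CD\bigl(\sqrt{\alpha\ell(1+\varrho)}+\alpha\ell\bigr).\tag{9}
$$

We next bound $Y_T$. Each block of $Z_k$ is a sum of at most $M$ martingale differences in forward time. By (5) and a union bound over times and blocks,
$$\|Z_k\|\le\zeta:=C\alpha(\sqrt{M\ell w}+\ell D)\quad\text{for all }k<T.$$
The source $(\hat A_k-I)Z_k$ equals $\alpha P_{S_k}b_k$ with $b_k(h)=L_kZ_k(h-1,S'_k)-Z_k(h,S_k)$. Lemma A.3(2)–(3) gives

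$$
\|Y_T(j)\|\le2J_T[\zeta](j)\le C\alpha D\bigl(\sqrt{MH\ell(1+\varrho)}+H\ell\bigr).
$$

Thus (8) holds with $r=C(\sqrt{\alpha\ell}+\alpha\ell\sqrt{H(H+M)})$.

*Deferred updates, fixed resets.* Here $\Xi_T=\Gamma$, with $\Phi_{k^+}$ the product of the later episode maps. The deferred form of (6) gives $\Sigma\le8\alpha J_T[w](j)$. Hence (9) holds again, and we obtain (8) with $r=C\sqrt{\alpha\ell}$.

*Online updates, adaptive resets.* Generate the data by drawing in advance an independent i.i.d. list of pairs $(A,S')$ for each state, and using the next entry at each visit. This gives the correct joint law under any adaptive choice of states. Following Tsitsiklis (1994), consider the local noise average
$$Z_0:=0,\qquad Z_{k+1}:=Z_k+\alpha P_{S_k}\bigl(\bar\xi_k-Z_k(\cdot,S_k)\bigr).$$
After $m$ visits to $s$, the block $Z_k(h,s)$ is a sum of the first $m$ noise terms from the list of $s$, with weights $\alpha(1-\alpha)^{m-i}$. The squared weights sum to at most $\alpha$. By (5) and a union bound over $m\le T$ and the blocks,
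$$\|Z_k\|\le\zeta:=C(\sqrt{\alpha\ell w}+\alpha\ell D)\quad\text{for all }k\le T.$$

The difference $Y_k:=\Xi_k-Z_k$ satisfies the recursion of Lemma A.3(3) with $b_k(h)=L_kZ_k(h-1,S'_k)$. Therefore

$$
\|\Xi_T(j)\|\le2J_T[\zeta](j)\le CD\bigl(\sqrt{\alpha\ell H(1+\varrho)}+\alpha\ell H\bigr),
$$

which is (8) with $r=C\sqrt{\alpha\ell H}$.

In each case, the exceptional events have total probability at most $5TH|\mathcal X|e^{-\ell}\le\delta$. ∎

**Proof of Corollary 2.2.** Replace $\delta$ by $\min\{\delta,\varepsilon/(4D)\}$, and take the largest $\alpha\le1/(2M)$ for which the last term in Theorem 2.1 is at most $\varepsilon/4$. Up to logarithms, $1/\alpha$ is of order $D^2\varepsilon^{-2}+HD\varepsilon^{-1}$, $D^2\varepsilon^{-2}+M$, and $HD^2\varepsilon^{-2}$ in the three cases. Since (1) implies $|\mathcal X|\le1/\underline\nu$, the condition on $T$ holds for some $T=\tilde O(H/(\alpha\underline\nu))$. The bound in expectation follows because $e(\eta_T)\le\varepsilon_\Theta+D$ always. ∎

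**Proof of Proposition 2.3.** Let $t_0:=H$ in the fixed-horizon setting. In the discounted setting, let $t_0:=\lceil(2H/c)\log(2D/\varepsilon)\rceil$, so that truncation at time $t_0$ changes a return law by at most $\beta^{t_0}D\le\varepsilon/2$. Take $\delta:=\varepsilon/(4D)$ and $m:=\lceil C\ell D^2/\varepsilon^2\rceil$.

Use the lists from the preceding proof. For a start state $s$, build $m$ paths of length $t_0$, each time taking the first unused entry of the current state's list. These paths are i.i.d. with the true path law. By (5), their empirical return laws are within $\varepsilon/4$ of the truncated true laws, outside an event of probability $2He^{-\ell}$. Repeat this for every $s$, reusing the lists, and take a union bound.

Only the first $mt_0$ entries of each list are needed. By (7), all of them have been observed with probability at least $1-|\mathcal X|e^{-\ell}$ once $T\ge2(mt_0+M\ell)/\underline\nu$. If an entry is missing, output $\delta_0$. The expected error is at most $\varepsilon/2+\varepsilon/4+\delta D=\varepsilon$. ∎

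## Appendix C. Lower bounds

This appendix proves Theorem 3.1, and the symbols introduced here are local to it. Every instance has one action and rewards in $\{0,e_1\}$, which we write as $0$ and $1$. The unprojected iterates are then probability laws on the segment $[0,H]e_1$. Their means $V_k$ follow scalar TD from $V_0=0$, with $0\le V_k(h,s)\le\bar h$. Write $V^\pi$ for the true means and $h^*\in\{H,\infty\}$ for the top layer.

By Lemma G.1 of Kaya and Hashemi (2026), two probability laws on this segment whose means differ by $t$ are at distance at least $(k_c\,d_\kappa(e_1,0))^{1/2}H^{c/2-1}t$, where $k_c>0$ depends only on $c$. For scalar TD the distance equals $t$. With Lemma A.1, this gives, for any state $u$,

$$
\mathbb E\,e(\bar\eta)\ge c_0\frac DH\,\mathsf d-\varepsilon_\Theta,\qquad
\mathsf d:=\min_{iM\le T}\bigl(V^\pi(h^*,u)-\mathbb EV_{iM}(h^*,u)\bigr).\tag{10}
$$

It remains to bound the deficit $\mathsf d$ from below.

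Number the steps of an episode $0,\dots,M-1$. A *corridor of length $t$ to $s$* is a deterministic path of $t$ zero-reward states leading to $s$. An episode that starts at its head visits $s$ at step $t$. For $t=0$, the head is $s$ itself. The remaining states form the *core*. No core state leads into a corridor, so corridor values never affect the core.

### C.1 Short episodes and general schedules

**Proof of Theorem 3.1(1).** Let $p:=1/(2H)$. The core is $\{x,y,v_1,v_2,u,z\}$, with the following transitions.

- From $x$, move to $y$ with probability $p$ and to $v_1$ otherwise.
- From $y$, move to $u$ or $z$ with probability $1/2$ each.
- The moves $v_1\to v_2\to u\to x$ and $z\to z$ are deterministic.

The reward is $1$ at every core state except $z$. With probability $a:=4HM\underline\nu\le1/2$, an episode starts in a corridor of length $M-3$ to $x$. Otherwise it starts at $z$. The least visited state is $u$, which is visited with probability $r:=ap/2=M\underline\nu$, so (1) holds.

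We first estimate the effect of the shortcut $x\to y$. From $v_1$, the probability of being at $z$ at time $t$ is at most $pt/4$. Since $\sum_{t<h}t\gamma^t\le H\bar h$, we have $V^\pi(h,v_1)\ge\frac78\bar h$. Also $V^\pi(h,y)\le(\bar h+1)/2$, and the two values agree for $h\le1$. Put $g(1):=0$ and, for $h\ge2$,

$$
g(h):=V^\pi(h-1,x)-1-\gamma V^\pi(h-2,y)=\gamma(1-p)\bigl[V^\pi(h-2,v_1)-V^\pi(h-2,y)\bigr].
$$

Then $g\ge0$. For $h>H/2$, we have $g(h)\ge\gamma(1-p)(\frac3{16}H-\frac54)\ge H/7$, because $H\ge64$.

We next compute the mean error $m_i:=\mathbb EV_{iM}-V^\pi$. It vanishes at $z$. Each of $x,y,v_1,v_2$ is updated at most once per episode, from a successor whose value has not yet changed in that episode. The episode is independent of the table at its start. Hence, at these states, $m_{i+1}$ is a convex combination of $m_i$ and $\gamma\mathcal Nm_i$.

The state $u$ is updated only in episodes ending with $x,y,u$. Let $\alpha'\ge\alpha''$ be the step sizes at steps $M-3$ and $M-1$ of episode $i$. Then

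$$
m_{i+1}(h,u)=(1-r\alpha'')m_i(h,u)+r\alpha''\gamma\Bigl[(1-\alpha')m_i(h-1,x)+\alpha'\bigl(\gamma m_i(h-2,y)-g(h)\bigr)\Bigr].\tag{11}
$$

Let $\varphi$ solve $\varphi=\mathbb 1\{s=u,\ h>H/2\}+\gamma\mathcal N\varphi$. Then $0\le\varphi\le V^\pi\le H$, $\varphi$ vanishes for $h\le H/2$, and

$$
\varphi(h^*,u)\ge\sum_{0\le4t<H/2}\gamma^{4t}(1-p)^t\ge\frac H8\cdot\frac12\cdot\frac{15}{16}\ge\frac H{20}.
$$

Fix $\theta\in(0,1/14]$ and let $b_i:=4ri\theta^2/H$. We claim that $m_i\le b_i-\theta\varphi$ on the core. This holds for $m_0=-V^\pi$, and it is preserved at every state other than $u$. At $u$, the induction hypothesis bounds $\gamma$ times the bracket in (11) by

$$
b_i-\gamma\theta\varphi(h-1,x)-\alpha'\gamma\bigl(g(h)-\theta\varphi(h-1,x)\bigr)
\le b_i-\theta\varphi(h,u)+\mathbb 1\{h>H/2\}\Bigl(\theta-\frac{\alpha'H}{16}\Bigr).
$$

Since $\alpha''(\theta-\alpha'H/16)\le\alpha''(\theta-\alpha''H/16)\le4\theta^2/H$, the claim follows.

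Finally, $ri\le n$ whenever $iM\le T$, so $\mathsf d\ge\theta H/20-4n\theta^2/H$. The choice $\theta:=\min\{1/14,H^2/(160n)\}$ gives $\mathsf d\ge\theta H/40$, and (10) gives (3). ∎

### C.2 A barrier for a three-state core

Parts 2 and 3 use the core $\{x,u,z\}$ with $p:=1/H$. The state $u$ moves to $x$. The state $x$ *exits* to $z$ with probability $p$ and otherwise moves to $u$. The state $z$ is absorbing with reward $1$, and all other rewards are $0$. Thus $V^\pi(h,u)=\phi_p(h)$, where

$$
\phi_p(h):=\sum_{t<h}\gamma^t\bigl(1-(1-p)^{\lfloor t/2\rfloor}\bigr).
$$

For $\theta\in[0,1]$, define a nonnegative table $F$ on the core by

$$
\begin{gathered}
F(h,z):=\bar h,\qquad F(h,u):=\phi_{(1-\theta)p}(h),\qquad F(h,x):=\gamma F(h-1,u)+(1+\theta)g(h),\\
g(h):=\gamma p\bigl[F(h-1,z)-F(h-1,u)\bigr].
\end{gathered}
$$

The function $g$ is nondecreasing, takes values in $[0,1]$, and vanishes for $h\le1$. The Bellman equation for exit probability $(1-\theta)p$ reads $F(h,u)=\gamma^2F(h-2,u)+\gamma(1-\theta)g(h-1)$. The TD errors of $F$ are therefore $0$ at $z$ and

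$$
2\gamma\theta\,g(h-1)\ \text{ at }u,\qquad
g(h)\Bigl(\frac{\mathbb 1\{\text{exit}\}-p}{p}-\theta\Bigr)\ \text{ at }x.\tag{12}
$$

**Lemma C.1 (Barrier).** *Let the step sizes $\alpha_s$ be constant in time, and let the episodes form i.i.d. groups of a fixed size. Suppose that scalar TD, started from $F$ and run for one group, satisfies $\mathbb EV\le F$ on the core at the end of the group and $\mathbb EV(h^*,u)\le F(h^*,u)+\theta$ at the end of each episode. If $n_x$ is the expected number of visits to $x$ before time $T$, then*

$$
\mathsf d\ge\max\{\theta H/48,\ H/24-\alpha_xn_x\}.
$$

*Proof.* A group, or an initial part of it, acts on the core table by a random order-preserving affine map. This map is independent of the table at the start of the group. Since $V_0\le F$, induction over the groups gives $\mathbb EV_{iM}(h^*,u)\le F(h^*,u)+\theta$ for all $i$.

Using $\gamma^t\ge1/e$ for $t<H$ and $(1-p)^{H/2}\ge1/2$, we obtain

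$$
\phi_p(h^*)-\phi_{(1-\theta)p}(h^*)\ge\frac{\theta p}{2e}\sum_{t<H}\lfloor t/2\rfloor\ge\frac{\theta(H-2)}{8e}\ge\frac{\theta H}{24}.
$$

This gives the first bound, since $H\ge48$. With $\theta=1$, it also gives $V^\pi(h^*,u)\ge H/24$. The largest entry of $V_k$ at the states $x$ and $u$ can increase only at an exit, and then by at most $\alpha_xH$. The expected number of exits is $pn_x$, so $\mathbb EV_k(h^*,u)\le\alpha_xn_x$ for $k\le T$. ∎

### C.3 State-dependent step sizes

**Proof of Theorem 3.1(2).** With probability $a:=5\underline\nu$, an episode starts at $x$, and we call it *long*. With probability $b:=36Ha$, it starts in a corridor of length $H-1$ to $x$. Otherwise it starts at $z$, which has probability at least $1/2$.

Let $N:=\lfloor H/2\rfloor$. A long episode completes $N$ cycles $x,u$ without an exit with probability at least $1/2$. The occupancy of $u$ is therefore at least $aN/(2H)\ge\underline\nu$, and every other state has occupancy at least $b/H$. Hence (1) holds. Moreover, $n_x\le(aH+b)T/H=185n$.

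Put $\omega:=1-(1-\alpha_x)^{N/2}$ and $\theta:=\omega/16$. We verify the hypothesis of Lemma C.1 for groups of one episode.

Start a long episode from $F$. Let $X_j$ and $U_j$ be the values of $V-F$ at $x$ and $u$ after $j$ cycles without an exit. By (12),

$$
\begin{aligned}
X_j(h)&=(1-\alpha_x)X_{j-1}(h)+\alpha_x\bigl[\gamma U_{j-1}(h-1)-(1+\theta)g(h)\bigr],\\
U_j(h)&=(1-\alpha_u)U_{j-1}(h)+\alpha_u\gamma\bigl[X_j(h-1)+2\theta g(h-1)\bigr].
\end{aligned}
$$

Write $W_j:=1-(1-\alpha_u)^j$. Since $g$ is nondecreasing and $\theta\le1/2$, a joint induction gives

$$
X_j(h)\le-\tfrac12\bigl(1-(1-\alpha_x)^j\bigr)g(h),\qquad U_j(h)\le2\gamma\theta W_jg(h-1).\tag{13}
$$

We first consider $u$. When $U_N$ is unrolled, the cycles $j\ge N/2$ carry at least half of the total weight $W_N$, and for these cycles $X_j\le-\omega g/2$. Thus $U_N(h)\le\gamma W_Ng(h-1)(2\theta-\omega/4)$. This bound applies with probability at least $1/2$, and (13) applies otherwise. The expected change at $(h,u)$ in a long episode is therefore at most
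$$\gamma W_Ng(h-1)(2\theta-\omega/8)=0.$$
Other episodes do not update $u$.

We next consider $x$. Let $N'\le N+1\le H$ be the number of visits to $x$ in a long episode, and let $\delta_j(h)$ be the TD error (12) at visit $j$. The change at $(h,x)$ is

$$
\alpha_x\sum_{j\le N'}(1-\alpha_x)^{N'-j}\bigl[\delta_j(h)+\gamma\,\mathbb 1\{\text{no exit at visit }j\}\,U_{j-1}(h-1)\bigr].
$$

An exit can occur only at $j=N'$, where the geometric factor is $1$. Every other term has $\delta_j(h)=-(1+\theta)g(h)$ and a factor in $[1-2\omega,1]$. By (13) and $2\omega(1+\theta)+2\theta\le36\theta$, the change is at most $\alpha_x\sum_{j\le N'}(\delta_j(h)+36\theta g(h))$.

Each $\delta_j(h)$ has conditional mean $-\theta g(h)\le0$. A long episode thus contributes at most $36H\alpha_x\theta g(h)$ in expectation, while a corridor episode contributes $-\alpha_x\theta g(h)$. Since $b=36Ha$, the expected change at $(h,x)$ is nonpositive.

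Lemma C.1 now gives $\mathsf d\ge c_0H\min\{1,\alpha_xH\}$. It also gives $\mathsf d\ge H/48$ unless $\alpha_x\ge H/(48\cdot185n)$. In either case, (10) yields (3). ∎

### C.4 Adaptive resets

**Proof of Theorem 3.1(3).** Attach two corridors of length $M-1$, one to $x$ and one to $u$. Let

$$
a:=M\underline\nu\le\tfrac1{300},\qquad L:=\lfloor1/(300\alpha a)\rfloor,\qquad\tau:=\alpha aL\in[\tfrac1{600},\tfrac1{300}].
$$

The episodes come in groups of $2L$, numbered $i=0,\dots,2L-1$ within each group. Episode $i$ starts in the corridor to $x$ with probability $a$, in the corridor to $u$ with probability $\lambda_i$, and at $z$ otherwise. Here

$$
\begin{gathered}
Q_i:=\frac\alpha p\sum_{j<i}\mathbb 1\{\text{episode }j\text{ visits }x\}\bigl(\mathbb 1\{\text{exit in episode }j\}-p\bigr),\\
\lambda_i:=a\bigl(1+\mathbb 1\{i\ge L,\ Q_L<0\}\bigr).
\end{gathered}
$$

This rule uses two reset laws and satisfies (1). The groups are i.i.d., and $n_x=n$.

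The increments of $Q$ are i.i.d. and centered. Put $\mu:=\mathbb E|Q_L|\le2\tau$ and $\theta:=\mu/20$. Then $\mathbb E|Q_i|\le2\mu$ for $i\le2L$, and

$$
\alpha\sum_{i<2L}\mathbb E[\lambda_iQ_i]=\alpha aL\,\mathbb E\bigl[Q_L\mathbb 1\{Q_L<0\}\bigr]=-\tau\mu/2.\tag{14}
$$

Start a group from $F$. After $i$ episodes, write
$$V(h,x)=F(h,x)+g(h)Q_i+X_i(h),\qquad V(h,u)=F(h,u)+U_i(h).$$
By (12), a visit to $x$ changes $X_i(h)$, and a visit to $u$ changes $U_i(h)$, by the respective amounts

$$
\begin{aligned}
&\alpha\bigl[-\theta g(h)-g(h)Q_i-X_i(h)+\gamma\,\mathbb 1\{\text{no exit}\}\,U_i(h-1)\bigr],\\
&\alpha\bigl[2\gamma\theta g(h-1)+\gamma g(h-1)Q_i+\gamma X_i(h-1)-U_i(h)\bigr].
\end{aligned}\tag{15}
$$

We claim that, for all $i\le2L$ and all $h$,

$$
\mathbb E|X_i(h)|\le\tfrac\theta2g(h),\qquad\mathbb E|U_i(h)|\le\tfrac\theta2g(h-1).\tag{16}
$$

The conditional visit probabilities are at most $a$ for $i<L$ and at most $2a$ afterwards. These bounds, multiplied by $\alpha$, sum to $3\tau$. If (16) holds at all earlier indices, then (15) and the monotonicity of $g$ give (16) at the next index with $\theta/2$ replaced by $3\tau(3\theta+2\mu)$. Since $3\tau(3\theta+2\mu)=129\tau\theta\le\theta/2$, the claim follows.

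We now take expectations in (15). The state $x$ is visited with constant probability $a$ and $\mathbb EQ_i=0$, so (16) gives
$$\mathbb EX_{2L}(h)\le2\tau g(h)(-\theta+\theta)=0.$$
By (14) and (16),

$$
\mathbb EU_{2L}(h)\le g(h-1)\Bigl(9\tau\theta-\frac{\gamma\tau\mu}2\Bigr)=\tau\mu\,g(h-1)\Bigl(\frac9{20}-\frac\gamma2\Bigr)\le0 .
$$

Together with $\mathbb EQ_{2L}=0$, (16), and $g\le1$, this verifies the hypothesis of Lemma C.1.

It remains to bound $\mu$ from below. The variable $S:=pQ_L/\alpha$ is a sum of independent centered variables bounded by $1$, with variance $s^2=\tau p(1-p)/\alpha$. Hence $\mathbb ES^4\le3s^4+s^2$, and Hölder's inequality gives

$$
\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge\tfrac12\min\{s,s^2\}.
$$

Since $\tau\ge1/600$ and $p=1/H$, it follows that $\mu\ge c_0\min\{1,\sqrt{\alpha H}\}$.

Lemma C.1 now gives $\mathsf d\ge c_0H\min\{1,\sqrt{\alpha H}\}$. It also gives $\mathsf d\ge H/48$ unless $\alpha\ge H/(48n)$. In either case, (10) yields (4). ∎
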